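\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\AR}{AR}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{corollary}[theor]{Corollary}
\newtheorem{hp}{Assumption}

\begin{document}

\title{\bf Learned instruments for identification-robust subvector inference and specification testing\\ in linear IV models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much is lost by learning a few instruments from part of the data and projecting the resulting Anderson--Rubin confidence set. The model is linear, with $p$ endogenous variables and an unrestricted first stage. Errors are normal, with known heteroskedastic variance matrices bounded above and below. Given any identification-robust procedure, we construct $p+1$ instruments with the following property. With high probability, and within a given ball, their Anderson--Rubin set lies in the convex hull of the values that the procedure has almost no power to reject. The price is a factor of order $p\log p$ in sample size, which depends neither on the number of observations nor on the shape or strength of the first stage. At this price, projection matches any subvector interval or test and any specification test. No confidence set can give our guarantee for less than a factor of order $p$. A weaker version, with a polynomial price, holds for bounded i.i.d.\ data with unknown heteroskedasticity when the law of the exogenous variables is known.
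\end{abstract}

\section{Introduction}

Our setting is the linear instrumental variables (IV) model
\begin{equation}\label{eq:model}
y_i=Y_{2i}'\beta+u_i,\qquad Y_{2i}=\Pi(Z_i)+V_{2i},\qquad \E(u_i|Z_i)=0,\quad \E(V_{2i}|Z_i)=0,
\end{equation}
for $i=1,\ldots,n$, with $p$ endogenous variables $Y_2$ and an unknown first stage $\Pi(\cdot)$. Under strong identification, a suitable set of $p$ instruments is efficient (Chamberlain, 1987). Under weak identification, valid tests of the whole vector $\beta$ are available (Anderson and Rubin, 1949; Stock and Wright, 2000; Moreira, 2003), and their optimality is well understood for one endogenous variable, a linear first stage and homoskedastic errors (Andrews, Moreira and Stock, 2006). For a single coefficient among several, the general method is to project a joint confidence set (Dufour, 1997; Dufour and Taamouti, 2005). Smaller critical values are known under homoskedasticity or a Kronecker covariance structure (Guggenberger et al., 2012, 2024). These results take the list of instruments as given.

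Antoine and Lavergne (2023, 2026) avoid choosing such a list. Their HICM statistic is a quadratic form in standardized residuals with a fixed weight matrix, and its null limit does not depend on $\beta$. Minimizing it over some or all coefficients gives subvector and specification tests that are valid but conservative. They prefer this route to estimated instruments, because under weak identification the noise in an estimated first stage can swamp its signal. They also find in simulations that the Stock--Wright test is sensitive to the number of instruments. This raises two questions. Can a procedure that estimates no instrument extract much more from the data than every procedure that does? And how far can projection fall short of the best subvector or specification test, when the first stage is nonparametric and identification strength varies across directions?

We answer both questions up to a factor that, for given error probabilities and variance bounds, depends only on the dimension and radius of the parameter space. Suppose errors are normal with known variance matrices, bounded above and below. Take any valid procedure as a benchmark, and call a parameter value \emph{undecided} if the benchmark rejects it with probability barely above its level. Theorem~\ref{th:main} constructs $p+1$ instruments from the benchmark and one half of the data. On the other half, their Anderson--Rubin set has exact coverage. If the sample size is multiplied by a factor of order $p\log p$, then with high probability the part of this set within a given ball lies in the convex hull of the undecided values. The statement holds at every reduced form, correctly specified or not. Hence the projections of one set match any subvector intervals within that ball, and checking whether the set is empty matches any specification test. Theorem~\ref{th:lower} shows that no confidence set of any kind can give this guarantee for less than a factor of order $p$. Theorem~\ref{th:iid} gives a weaker version for bounded data with unknown heteroskedasticity and a known law of $Z$.

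The main difficulty is that projection requires all false values to be rejected \emph{at the same time}. Finding an instrument against one false value is comparatively easy. A union bound over a grid of values is too costly, because the mesh must be inversely proportional to the norm of the reduced form. With a fixed first stage it would cost a factor $p\log n$. We instead move from strong to weak directions of identification along nested grids that adapt to the instruments already found. We show that only order $p\log p$ functions are ever retained, however many scales are visited.

Split-sample IV methods go back to Angrist and Krueger (1995) and Dufour and Jasiak (2001). They have been combined with machine learning for robust inference (Chen, Chen and Lewis, 2020; Yu, 2026) and for specification testing (Scheidegger, Londschien and B\"uhlmann, 2025). Mikusheva and Sun (2022) find the threshold for consistent testing with one endogenous variable and many unstructured instruments. Outside IV, Kim and Ramdas (2024) and Gerber, Han and Polyanskiy (2023) show that tests based on a learned one-dimensional summary attain minimax rates over several specific classes. The idea of turning an arbitrary test into a predictor comes from learning theory, see Vadhan (2017) and Kothari and Livni (2018). In the latter paper, a test against pure noise that uses $n$ observations yields a learner that uses order $n^3$. To our knowledge, no earlier result compares projection with arbitrary subvector or specification tests over unrestricted first stages. The tools we borrow are credited in the proofs.

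Section~\ref{sec:frame} sets out the framework and Section~\ref{sec:res} states the results. Section~\ref{sec:concl} discusses their limits. Proofs are in the supplementary material.

\section{Framework}\label{sec:frame}

We omit exogenous controls and, until Section~\ref{sec:iid}, condition on $Z_1,\ldots,Z_n$. Let $d=p+1\le n$. Let $Y$ be the $n\times d$ matrix with rows $Y_i'=(y_i,Y_{2i}')$, and let $M=\E Y$ be the reduced form. With $b(\beta)=(1,-\beta')'$, model \eqref{eq:model} holds with coefficient $\beta$ if and only if $Mb(\beta)=0$. The last $p$ columns of $M$ form the first stage $\Pi$. If no $\beta$ solves $Mb(\beta)=0$, the model is misspecified.

\begin{hp}\label{ass:normal}
The rows $Y_i$ are independent and normal. Their variance matrices $\Omega_i$ are known and satisfy $\omega I\preceq\Omega_i\preceq\kappa\omega I$ for some $\omega>0$ and $\kappa\ge1$. The matrix $M\in\R^{n\times d}$ is unrestricted.
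\end{hp}

We write $\E_M$ and $\Pr_M$ when the mean of $Y$ is $M$. For integer $\lambda^2$, replacing $M$ by $\lambda M$ is equivalent to observing $\lambda^2$ independent replications of the sample. We therefore call $\lambda^2$ a factor in sample size.

\subsection{Anderson--Rubin statistic with learned instruments}

Draw $U$ independently of $Y$, with independent rows $N(0,\Omega_i)$. Then $Y^{\pm}=(Y\pm U)/\sqrt2$ are independent, each with mean $\E Y/\sqrt2$ and row variances $\Omega_i$. This is the usual Gaussian form of sample splitting, see Rasines and Young (2023). A \emph{learning rule} is a possibly randomized map from $Y^-$ to an $n\times d$ matrix $Q$ of rank $d$. With $b=b(\beta)$ and $\Sigma_\beta=\diag(b'\Omega_ib,\ i=1,\ldots,n)$, define
\[
\AR(\beta)=(Y^+b)'Q\,(Q'\Sigma_\beta Q)^{-1}Q'(Y^+b).
\]
This is the Stock--Wright statistic with known variances. The same instruments are used for all $\beta$.

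\subsection{Subvector inference and specification testing}

Let $\Theta$ be $\R^p$ or an affine subspace of it, and let
\[
\A=\{\beta\in\Theta:\AR(\beta)\le\chi^2_{d,1-\alpha}\}.
\]
With $\Theta=\R^p$, a confidence set for $\ell'\beta$ is $\{\ell'\beta:\beta\in\A\}$, and the specification test rejects when $\A$ is empty. To test that a subvector $\beta_1$ equals $\beta_{0,1}$, take $\Theta=\{\beta:\beta_1=\beta_{0,1}\}$ and again reject when $\A$ is empty.

\subsection{Benchmarks}

A \emph{benchmark} is a family $(\phi_\beta)_{\beta\in\Theta}$ of measurable functions of $Y$, with values in $[0,1]$, such that
\[
\E_M\phi_\beta\le\alpha\qquad\text{whenever } Mb(\beta)=0 .
\]
No similarity, invariance or continuity in $\beta$ is required. Every confidence set with coverage $1-\alpha$ is a benchmark. Examples are HICM with any weight function, conditional likelihood ratio tests with any list of instruments, and tests designed for smooth or sparse first stages. A subvector interval and a specification test are benchmarks as well.

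We allow $K$ benchmarks $(\phi_{k,\beta})$, each at level $\alpha$. Given $\varepsilon>0$, the set of \emph{undecided} values is
\[
D(M)=\{\beta\in\Theta:\ \E_M\phi_{k,\beta}<\alpha+\varepsilon\ \text{ for all }k=1,\ldots,K\}.
\]
This set is not random. It contains the true value if there is one in $\Theta$.

\section{Finite-sample properties}\label{sec:res}

Throughout, $\alpha,\varepsilon>0$ and $\alpha+2\varepsilon<1$. For $R\ge1$, let $B_R=\{\beta:\|\beta\|\le R\}$ and
\[
\Lambda=d\log(dR)+\log K .
\]

\subsection{Uniform validity}

Under Assumption~\ref{ass:normal}, if $Mb(\beta)=0$ then $Y^+b(\beta)$ is $N(0,\Sigma_\beta)$ and independent of $Q$. So $\AR(\beta)$ is exactly $\chi^2_d$, for every learning rule and every first stage. The projected sets therefore have simultaneous coverage at least $1-\alpha$, and the subvector and specification tests have level $\alpha$.

\subsection{Power}

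\begin{theor}\label{th:main}
There is a constant $C$, depending only on $\alpha$ and $\varepsilon$, with the following property. Let Assumption~\ref{ass:normal} hold and let $\lambda^2=C\kappa\Lambda$. For any $K$ benchmarks there is a learning rule such that, for every $M\in\R^{n\times d}$, the following hold on an event of $\Pr_{\lambda M}$-probability at least $1-\varepsilon$.
\begin{itemize}
\item[(i)] Every $\beta\in\A\cap B_R$ is a convex combination of points of $D(M)$ that lie within distance $1/R$ of $\beta$.
\item[(ii)] If $D(M)\subset B_R$, then $\A\subset\conv D(M)$. In particular, $\A$ is empty if $D(M)$ is empty.
\end{itemize}
\end{theor}

The rule depends on the benchmarks but not on $M$. The factor $\lambda^2$ does not involve $n$, the smoothness of the first stage, or its singular values. Some combinations of coefficients may be strongly identified, others weakly, and others not at all. The benchmarks need only reject each value separately with probability $\alpha+\varepsilon$, whereas $\A$ excludes the values simultaneously. Up to $e^{d}$ benchmarks can be used without changing the order of the price.

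The number of instruments cannot be reduced when $\Theta=\R^p$. With at most $p$ of them, $Q'Y^+b=0$ has a nonzero solution $b$, so $\inf_\beta\AR(\beta)=0$ and $\A$ is never empty.

The theorem does not require the first stage to be estimated accurately. Its proof shows instead that the instruments are relevant wherever the benchmarks are informative. If the model holds at $\beta$, then on the same event
\begin{equation}\label{eq:conc}
h'\Pi'P_Q\Pi h\ \ge\ \omega\,(\varepsilon/400)^2\qquad\text{whenever }\beta+h\in(\Theta\cap B_R)\setminus\conv D(M),
\end{equation}
where $P_Q$ is the orthogonal projection on the columns of $Q$. Thus the concentration matrix of $p+1$ learned instruments bounds the precision of the benchmarks in every direction.

\subsection{Power of subvector and specification tests}

\begin{corollary}\label{cor:sub}
Under Assumption~\ref{ass:normal}, let $\Theta=\R^p$ and $\lambda^2=C\kappa\Lambda$. For $k=1,\ldots,K$, let $I_k$ be a confidence interval for $\ell_k'\beta$ with coverage at least $1-\alpha$ for all $\beta$ and $\Pi$. There is a learning rule such that, for every $M$ and all nonrandom intervals $J_k$ with $\Pr_M[I_k\subset J_k]\ge\alpha+\varepsilon$,
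\[
\Pr\nolimits_{\lambda M}\big[\ell_k'\beta\in J_k\ \text{ for all }k\text{ and all }\beta\in\A\cap B_R\big]\ge1-\varepsilon .
\]
\end{corollary}

In particular, suppose that over some class of correctly specified reduced forms, $I_k$ has length at most $L_k$ with probability at least $2\alpha+\varepsilon$. We can then take for $J_k$ the interval of half-length $L_k$ around the true $\ell_k'\beta$. So the projection of $\A\cap B_R$ has length at most $2L_k$, with probability at least $1-\varepsilon$, over that class scaled by $\lambda$. This applies to a minimax interval for any class of first stages.

\begin{corollary}\label{cor:spec}
Under Assumption~\ref{ass:normal}, let $\phi$ be any level-$\alpha$ test of the hypothesis that $Mb(\beta)=0$ for some $\beta\in\Theta$, and let $\lambda^2=C\kappa\,d\log d$. There is a learning rule such that, for every $M$,
\[
\E_M\phi\ge\alpha+\varepsilon\quad\Longrightarrow\quad\Pr\nolimits_{\lambda M}[\A=\emptyset]\ge1-\varepsilon .
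\]
\end{corollary}

Corollary~\ref{cor:spec} covers both specification tests and subvector tests. It puts no bound on the coefficients that are not under test.

\subsection{A lower bound}

The price in Theorem~\ref{th:main} is optimal up to the logarithm, even if we allow confidence sets of arbitrary form.

\begin{theor}\label{th:lower}
There is $c>0$, depending only on $\alpha$ and $\varepsilon$, with the following property. Let Assumption~\ref{ass:normal} hold with $\Omega_i=I$, and let $\Theta=\R^p$. There are a benchmark and a correctly specified $M$ such that $D(M)\subset B_1$, while every confidence set $\mathcal C$ with coverage at least $1-\alpha$ for all $\beta$ and $\Pi$ satisfies
\[
\Pr\nolimits_{\lambda M}[\mathcal C\text{ is bounded}]\le\alpha+\varepsilon\qquad\text{whenever }\lambda^2\le cp .
\]
\end{theor}

This bound concerns the simultaneous exclusion in Theorem~\ref{th:main}. We do not claim a matching bound for each corollary.

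\subsection{Unknown heteroskedasticity and non-normal errors}\label{sec:iid}

\begin{hp}\label{ass:iid}
The pairs $(Y_i,Z_i)$ are i.i.d.\ with $\|Y_i\|\le1$. The law $P_Z$ of $Z_i$ is known. The conditional law of $Y_i$ given $Z_i$ is otherwise unrestricted.
\end{hp}

Now the reduced form is $M(z)=\E(Y_i|Z_i=z)$. A benchmark uses $n$ observations, and $\phi_\beta$ has level $\alpha$ under every law in Assumption~\ref{ass:iid} with $M(Z)'b(\beta)=0$ a.s. We evaluate benchmarks at a reference law $P^*_M$. Under this law $Z\sim P_Z$, and $Y_i$ equals the signed coordinate vector $\pm e_l$ with conditional probability $(1\pm M_l(Z)/2)/(2d)$. Its reduced form is $M/(2d)$. Let $D^*(M)$ be the set of $\beta\in\Theta$ at which every benchmark has power below $\alpha+\varepsilon$ under $P^*_M$. A value is thus outside $D^*(M)$ if some benchmark has power at least $\alpha+\varepsilon$ against all laws with reduced form $M/(2d)$.

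\begin{theor}\label{th:iid}
Let Assumption~\ref{ass:iid} hold. There are a constant $C$, depending only on $\alpha$ and $\varepsilon$, and an integer $N\le Cd\log d$ with the following property. For any $K$ benchmarks, there is a split-sample procedure that uses at most $C\Lambda^3n$ observations and learns at most $N$ functions of $Z$. Let $Y$ and $Q$ contain the data and these functions on the held-out part. Then
\[
\A=\{\beta\in\Theta:\ \|P_QYb(\beta)\|^2\le N\|b(\beta)\|^2/\alpha\}
\]
has coverage at least $1-\alpha$. Moreover, under every law with reduced form $M$, it satisfies (i) and (ii) of Theorem~\ref{th:main}, with $D^*(M)$ in place of $D(M)$, on an event of probability at least $1-\varepsilon$.
\end{theor}

\section{Concluding remarks}\label{sec:concl}

In the normal model with known variances, and for a fixed number of endogenous variables, projection with $p+1$ learned instruments loses at most a constant factor in sample size relative to any subvector or specification test. Weak identification and a nonparametric first stage are therefore not, in themselves, obstacles to estimating instruments.

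Our results describe what is statistically possible, and the construction is not meant for routine use. Its constants are large, it needs derivatives of smoothed versions of the benchmarks, and its grids grow exponentially with $p$. We leave open whether the factor $\log p$ is needed. Theorem~\ref{th:iid} is also weaker than Theorem~\ref{th:main}. It has a larger price, uses more instruments, requires a known $P_Z$, and evaluates the benchmarks at a reference law with a weaker signal.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Anderson, T.W. and H. Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Ann. Math. Statist.} 20, 46--63.
\item Andrews, D.W.K., M.J. Moreira and J.H. Stock (2006). Optimal two-sided invariant similar tests for instrumental variables regression. \emph{Econometrica} 74, 715--752.
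\item Angrist, J.D. and A.B. Krueger (1995). Split-sample instrumental variables estimates of the return to schooling. \emph{J. Bus. Econom. Statist.} 13, 225--235.
\item Antoine, B. and P. Lavergne (2023). Identification-robust nonparametric inference in a linear IV model. \emph{J. Econometrics} 235, 1--24.
\item Antoine, B. and P. Lavergne (2026). Pivotal and identification-robust nonparametric inference in linear IV models. arXiv:2606.12185.
\item Awerbuch, B. and R. Kleinberg (2008). Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.} 74, 97--114.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.
\item Chen, J., D.L. Chen and G. Lewis (2020). Mostly harmless machine learning: learning optimal instruments in linear IV models. arXiv:2011.06158.
\item Davidson, K.R. and S.J. Szarek (2001). Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1, 317--366.
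\item Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. \emph{Econometrica} 65, 1365--1387.
\item Dufour, J.-M. and J. Jasiak (2001). Finite sample limited information inference methods for structural equations and models with generated regressors. \emph{Internat. Econom. Rev.} 42, 815--843.
\item Dufour, J.-M. and M. Taamouti (2005). Projection-based statistical inference in linear structural models with possibly weak instruments. \emph{Econometrica} 73, 1351--1365.
\item G\"artner, B. and E. Welzl (2001). A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.} 25, 569--590.
\item Gerber, P.R., Y. Han and Y. Polyanskiy (2023). Minimax optimal testing by classification. arXiv:2306.11085.
\item Guggenberger, P., F. Kleibergen, S. Mavroeidis and L. Chen (2012). On the asymptotic sizes of subset Anderson--Rubin and Lagrange multiplier tests in linear instrumental variables regression. \emph{Econometrica} 80, 2649--2666.
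\item Guggenberger, P., F. Kleibergen and S. Mavroeidis (2024). A powerful subvector Anderson--Rubin test in linear instrumental variables regression with conditional heteroskedasticity. \emph{Econometric Theory} 40, 957--1002.
\item Kim, I. and A. Ramdas (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} 30, 683--711.
\item Kothari, P.K. and R. Livni (2018). Agnostic learning by refuting. \emph{ITCS 2018}, arXiv:1709.03871.
\item Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. \emph{Rev. Econom. Stud.} 89, 2663--2686.
\item Montanari, A., D. Reichman and O. Zeitouni (2015). On the limitation of spectral methods: from the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. \emph{NeurIPS} 28.
\item Moreira, M.J. (2003). A conditional likelihood ratio test for structural models. \emph{Econometrica} 71, 1027--1048.
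\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 167--241.
\item Rasines, D.G. and G.A. Young (2023). Splitting strategies for post-selection inference. \emph{Biometrika} 110, 597--614.
\item Scheidegger, C., M. Londschien and P. B\"uhlmann (2025). Machine-learning-powered specification testing in linear instrumental variable models. arXiv:2506.12771.
\item Soloff, J.A., R.F. Barber and R. Willett (2024). Bagging provides assumption-free stability. \emph{J. Mach. Learn. Res.} 25.
\item Stock, J.H. and J.H. Wright (2000). GMM with weak identification. \emph{Econometrica} 68, 1055--1096.
\item Vadhan, S. (2017). On learning vs.\ refutation. \emph{COLT 2017}.
\item Yu, F. (2026). Identification and inference with machine-learned instruments. arXiv:2607.17478.
\end{list}}

\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

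\section{Proofs}

We first give a selection algorithm. It starts from candidate instruments, each of which works against one parameter value, and retains a few that work against all values at once. We then construct the candidates in each of the two models.

\subsection{Notation and preliminary results}

Let $\delta=\varepsilon/7$. The letter $C$ denotes constants that depend only on $\alpha$ and $\varepsilon$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Let $V\subset\R^d$ be the linear span of $\{b(\beta):\beta\in\Theta\}$. For $x\in V$ with $x_1\neq0$, put $\beta(x)=-(x_2,\ldots,x_d)'/x_1$, which belongs to $\Theta$. Fix a countable dense subset $\X$ of $\{x\in V:x_1\ne0\}$, listed in a fixed order.

We use two standard facts. A differentiable $1$-Lipschitz function of a standard normal vector has variance at most one. An $r\times d$ standard normal matrix $\xi$ satisfies (Davidson and Szarek, 2001, Theorem II.13)
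\begin{equation}\label{eq:DS}
\E\|\xi\|\le\sqrt r+\sqrt d,\qquad \Pr\big[\|\xi\|>\sqrt r+\sqrt d+\sqrt{2u}\,\big]\le e^{-u}.
\end{equation}

Let $\mathcal H$ be a real Hilbert space, with inner product written $g'z$. For a list $G=(g_1,\ldots,g_r)$ of vectors of norm at most one, which we call its columns, define
\[
|z|_G^2=z'G(G'G+I)^{-1}G'z=\max\{(w'G'z)^2:\ \|Gw\|^2+\|w\|^2\le1\},
\]
with $|z|_G=0$ if $G$ is empty. The second expression shows that $|z|_G$ does not decrease when a column is added, and that
\begin{equation}\label{eq:ridge}
\max_l|g_l'z|/\sqrt2\ \le\ |z|_G\ \le\ \min\{\|P_Gz\|,\ \|G'z\|\}.
\end{equation}

\subsection{Selection of instruments}\label{sec:select}

Let $M:\R^d\to\mathcal H$ be an unknown linear map, $D\subset\Theta$ an unknown set, and $c>0$ a known constant. We have i.i.d.\ \emph{training sets}. Each one produces \emph{candidates} $g_{k,x}\in\mathcal H$ of norm at most one, for $k\le K$ and $x\in\X$. We assume that
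\begin{equation}\label{eq:cand}
\text{if }x\in\X\text{ and }\beta(x)\notin D,\text{ then }\Pr\big[g_{k,x}'Mx\ge c\|x\|\big]\ge1-\delta\text{ for some }k .
\end{equation}
Each training set also carries an independent uniform label, used to break ties. Independently of the training sets, we have an integer $J\ge0$ and estimates $X_j$ and $\tilde X_j$ of $M$, for $j\ge0$. We use them only through the row vectors $g'X_j$ and $g'\tilde X_j$.

Let $N$ be the smallest positive integer with $N>2d\log_2(1+400N)$. It is of order $d\log d$. Set
\[
m=\lceil N/\delta\rceil,\quad a=\frac c{100},\quad A_j=2^ja,\quad \tau=\frac1{12R^3},\quad \rho_j=\frac{\tau\,4^{-j}}{100\sqrt N}.
\]
Define two norms on $V$, the second of which is observable:
\[
\nu_{j,G}(x)^2=\|x\|^2+|Mx|_G^2/A_j^2,\qquad \hat\nu_{j,G}(x)^2=\|x\|^2+|\tilde X_jx|_G^2/A_j^2 .
\]

\medskip\noindent\textbf{Algorithm.} Start with $G=G_{J+1}$ empty, $\X_{J+1}=\X$, and $\nu_{J+1}=\hat\nu_{J+1}=\|\cdot\|$. For $j=J,J-1,\ldots,0$, perform the following round.
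\begin{enumerate}
\item Go through the points $x\in\X_{j+1}$ with $\hat\nu_{j+1}(x)\le6$ in order. Keep a point if its $\hat\nu_{j+1}$-distance to each point already kept exceeds $\rho_j$. The kept points form the grid $\X_j$. The candidates of this round are the $g_{k,x}$ with $x\in\X_j$, from all training sets.
\item Call a candidate $g$ \emph{active} if $|g'X_jw|>6A_j\hat\nu_{j,G}(w)$ for some $w\in V$. While there is an active candidate, append one to $G$. Choose the smallest label, then the smallest $k$, then the first $x$. If $G$ reaches $N$ columns, stop the whole algorithm.
\item Record $G_j=G$, $\nu_j=\nu_{j,G}$ and $\hat\nu_j=\hat\nu_{j,G}$.
\end{enumerate}
The output is the last value of $G$.

By the usual volume argument, $\X_j$ has at most $(1+12/\rho_j)^d$ points. With at most $m+1$ training sets, round $j$ thus has at most $n_j=(m+1)K(1+12/\rho_j)^d$ candidates. When $c$ depends only on $\varepsilon$, as it will, we have
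\begin{equation}\label{eq:uj}
u_j:=\log\big(2^{j+1}(n_j+N)/\delta\big)\le C(j+1)\Lambda .
\end{equation}
We call a run \emph{accurate} if the following hold in every round performed.
\begin{itemize}
\item[(E1)] $\|M\|\le A_{J+1}$.
\item[(E2)] $\|g'(X_j-M)\|\le A_j$ for every candidate $g$ of round $j$.
\item[(E3)] $|(\tilde X_j-M)x|_G\le A_j\|x\|/2$ for all $x$ and every $G$ that occurs in round $j$.
\end{itemize}

\begin{prop}\label{prop:select}
Assume \eqref{eq:cand}, and assume that the run with $m+1$ training sets is accurate with probability at least $1-3\delta$. Let $G$ be the output of the run with $m$ training sets. Then, on an event of probability at least $1-5\delta$, the set
\[
\A_G=\{\beta\in\Theta:\ |Mb(\beta)|_G\le a\|b(\beta)\|\}
\]
satisfies (i) and (ii) of Theorem~\ref{th:main}, with $D$ in place of $D(M)$.
\end{prop}

\begin{proof}
Steps 1 to 3 are deterministic and concern an accurate run.

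\emph{Step 1: completed rounds control all later ones.} By (E3) and the triangle inequality,
\begin{equation}\label{eq:equiv}
\tfrac12\nu_{j,G}\le\hat\nu_{j,G}\le\tfrac32\nu_{j,G}.
\end{equation}
By (E2), $|g'(X_j-M)w|\le A_j\nu_{j,G}(w)$. Therefore an active candidate satisfies
\begin{equation}\label{eq:active}
|g'Mw|>2A_j\nu_{j,G}(w)\quad\text{for some }w\in V.
\end{equation}
At the end of a completed round $j$ no candidate is active, so each of them satisfies
\begin{equation}\label{eq:inactive}
|g'Mw|\le10A_j\nu_j(w)\quad\text{for all }w\in V .
\end{equation}
By (E1), \eqref{eq:inactive} also holds for $j=J+1$ and every vector of norm at most one. We count $J+1$ as a completed round.

Let $G$ now denote the output, and let round $j$ be completed. Every column of $G$ satisfies \eqref{eq:inactive}. For a column of $G_j$ this follows from \eqref{eq:ridge}. A column added later is a candidate of round $j$, because the grids are nested. Since $G$ has at most $N$ columns, \eqref{eq:ridge} gives
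\begin{equation}\label{eq:future}
|Mw|_G^2\le100N\big(A_j^2\|w\|^2+|Mw|_{G_j}^2\big)\qquad\text{for all }w\in V .
\end{equation}

\emph{Step 2: the output has fewer than $N$ columns.} We use a determinant-doubling argument, as for the barycentric spanners of Awerbuch and Kleinberg (2008). Here the regularization changes from round to round.

Suppose $G$ reaches $N$ columns in round $j^*$, and put $G_{j^*}=G$. Let $\mu_{ij}$ be the $i$th largest eigenvalue of the quadratic form $|Mw|_{G_j}^2$ on $V$, and write $\mu_i=\mu_{ij^*}$. Then $\mu_{i,J+1}=0$ and $\mu_{ij}\ge\mu_{i,j+1}$.

Appending a candidate in round $j$ does not decrease the form $\nu_{j,G}^2$. By \eqref{eq:ridge} and \eqref{eq:active}, it at least doubles the value of this form at some $w$. So it at least doubles its determinant. Summing over all $N$ additions,
\begin{equation}\label{eq:count}
N\le\sum_i\sum_{j=j^*}^{J}\log_2\frac{A_j^2+\mu_{ij}}{A_j^2+\mu_{i,j+1}} .
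\end{equation}
Indices with $\mu_i=0$ contribute nothing. For the others let $\gamma_i=\mu_i/(400N)$. Inequality \eqref{eq:future} for round $j+1$ and the min-max principle give $A_j^2+\mu_{i,j+1}\ge\gamma_i$. Hence $A_j^2+\mu_{i,j+1}\ge(\gamma_i+\mu_{i,j+1})/2$, and
\[
\frac{A_j^2+\mu_{ij}}{A_j^2+\mu_{i,j+1}}\le1+2\,\frac{\mu_{ij}-\mu_{i,j+1}}{\gamma_i+\mu_{i,j+1}}\le\Big(\frac{\gamma_i+\mu_{ij}}{\gamma_i+\mu_{i,j+1}}\Big)^2 .
\]
The bound telescopes in $j$. So \eqref{eq:count} gives $N\le2d\log_2(1+400N)$, contrary to the choice of $N$. All rounds are therefore completed, and $G=G_0$.

\emph{Step 3: the last grid is dense.} We claim that
\begin{equation}\label{eq:dense}
\text{every }w\in V\text{ with }\nu_0(w)\le3\text{ is within }\nu_0\text{-distance }\tau\text{ of }\X_0 .
\end{equation}
By monotonicity and \eqref{eq:future}, we have $\nu_j\le\nu_0\le11\sqrt N\,2^j\nu_j$. Pick $x_{(J+1)}\in\X$ with $\nu_0(x_{(J+1)}-w)\le\tau/10$. Suppose that $x_{(j+1)}\in\X_{j+1}$ and $\nu_0(x_{(j+1)})\le4$. Then $\hat\nu_{j+1}(x_{(j+1)})\le6$ by \eqref{eq:equiv}. So some $x_{(j)}\in\X_j$ is within $\hat\nu_{j+1}$-distance $\rho_j$ of $x_{(j+1)}$, and
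\[
\nu_0(x_{(j)}-x_{(j+1)})\le11\sqrt N\,2^{j+1}\cdot2\rho_j=0.44\,\tau\,2^{-j}.
\]
These increments sum to at most $0.88\tau$. All iterates thus stay within $\nu_0$-distance $\tau\le1$ of $w$, and the induction continues down to $j=0$. This proves \eqref{eq:dense}.

\emph{Step 4: a fresh training set.} We use a leave-one-out argument as in G\"artner and Welzl (2001). Run the algorithm with $m$ and with $m+1$ training sets, keeping $J$ and the estimates the same. In the larger run, at most $N$ sets contribute a column. That run is symmetric in the labelled sets, so the last set contributes with probability at most $N/(m+1)\le\delta$. If it does not contribute, the two runs coincide. Indeed, by induction they append the same candidate at each step and end each round at the same step.

Call $x$ \emph{bad} if the smaller run completes all rounds and, for that run,
\[
x\in\X_0,\qquad\|x\|\ge1/2,\qquad\nu_0(x)\le4,\qquad\beta(x)\notin D .
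\]
If there is a bad point, take the first one, together with the first index $k$ given by \eqref{eq:cand}. Both are independent of the last training set. Hence, outside an event of probability $\delta$, the candidate $g_{k,x}$ of the last set satisfies $g_{k,x}'Mx\ge c/2=50a$. But if the larger run is accurate and the runs coincide, \eqref{eq:inactive} for $j=0$ gives $|g_{k,x}'Mx|\le40a$. We conclude that, with probability at least $1-5\delta$, the smaller run satisfies \eqref{eq:dense} and has no bad point. We work on this event.

\emph{Step 5: the convex hull.} Let $\beta\in\A_G$ and $b=b(\beta)/\|b(\beta)\|$, so that $\nu_0(b)\le\sqrt2$. Let $\mathcal S=\{x\in\X_0:\nu_0(x-b)\le3\tau\}$. Each $x\in\mathcal S$ has $\|x-b\|\le3\tau\le1/4$ and $\nu_0(x)\le4$. It is not bad, so $\beta(x)\in D$.

Let $\ell$ be a nonzero linear form on $V$, with dual norm $\nu_0^*(\ell)$. Choose $w$ with $\nu_0(w)=2\tau$ and $\ell(w)=2\tau\nu_0^*(\ell)$. By \eqref{eq:dense}, some $x\in\X_0$ has $\nu_0(x-b-w)\le\tau$. Then $x\in\mathcal S$ and $\ell(x)\ge\ell(b)+\tau\nu_0^*(\ell)>\ell(b)$. So $\mathcal S$ is nonempty and no hyperplane separates $b$ from it. Thus $b=\sum_{x\in\mathcal S}t_xx$ for some convex weights $t_x$. If $x_1>0$ for all $x\in\mathcal S$, it follows that
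\[
\beta=\sum_{x\in\mathcal S}\frac{t_xx_1}{b_1}\,\beta(x)
\]
is a convex combination of points of $D$.

For (i), suppose $\|\beta\|\le R$. Then $b_1\ge1/(\sqrt2R)$, so $x_1\ge b_1-3\tau\ge1/(2\sqrt2R)$ on $\mathcal S$. Moreover,
\[
\|\beta(x)-\beta\|\le\sqrt{1+R^2}\,\|x-b\|/x_1\le12R^2\tau=1/R .
\]
For (ii), suppose $D\subset B_R$. Then each $x\in\mathcal S$ has $|x_1|\ge\|x\|/(\sqrt2R)>3\tau$. Since $x_1\ge b_1-3\tau>-3\tau$, we again have $x_1>0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Rescale $Y$ so that $\omega=1$, and take $\mathcal H=\R^n$. A \emph{copy of precision $t$} is a matrix $M+\xi/\sqrt t$ with $\xi$ standard normal.

When $\E Y=\lambda M$, the matrix $\sqrt2\,Y^-/\lambda$ has mean $M$ and row variances at most $(2\kappa/\lambda^2)I$. Adding independent noise turns it into a copy $X$ of precision $t=\lambda^2/(2\kappa)$. Now $tX$ has the law of $tM+W_t$, where $W$ is a matrix Brownian motion. An independent Brownian bridge lets us fill in the path $sM+W_s$, $s\le t$, without knowing $M$. Its increments give countably many independent copies with any prescribed precisions that sum to at most $t$. It thus suffices to describe a rule that uses a total precision of at most $C\Lambda$.

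\subsubsection{Candidates}

Let $\eta=64/(\delta\varepsilon^2)$. A training set consists of a copy $X=M+\xi/\sqrt\eta$ and an independent standard normal matrix $\tilde\xi$.

\begin{lem}\label{lem:gauss}
There are candidates that satisfy \eqref{eq:cand} with $D=D(M)$ and $c=\varepsilon/2$.
\end{lem}

\begin{proof}
Fix $k$ and $x$. Write $\phi=\phi_{k,\beta(x)}$ and $b=x/\|x\|$. Let $f(z)=\E\phi(z+U_0)$, where $U_0$ has independent rows $N(0,\Omega_i-I/\eta)$. The expectation of $f$ at a copy of precision $\eta$ of any matrix $M_0$ is $\E_{M_0}\phi$. Since $\Omega_i-I/\eta\succeq I/2$, the function $f$ is smooth. The total variation bound for a Gaussian shift gives $\|\nabla f\|_F\le\pi^{-1/2}\le1$.

We use the interpolation of Maurey and Pisier (Pisier, 1986), in the direction $b$ only. For $0\le\theta\le\pi/2$, let
\[
X_\theta=X(I-bb')+\big(X\sin\theta+\tilde\xi\cos\theta/\sqrt\eta\big)bb',\qquad g_{k,x}=\int_0^{\pi/2}\cos\theta\;\nabla f(X_\theta)\,b\,d\theta .
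\]
Then $\|g_{k,x}\|\le1$. With $\zeta_\theta=(\xi\cos\theta-\tilde\xi\sin\theta)b$, differentiating along the path gives
\[
f(X_{\pi/2})-f(X_0)=g_{k,x}'Mb+\eta^{-1/2}\int_0^{\pi/2}\zeta_\theta'\,\nabla f(X_\theta)\,b\,d\theta .
\]
For each $\theta$, the vector $\zeta_\theta$ is standard normal and independent of $X_\theta$. So the last integrand has mean zero and second moment at most one.

The endpoint $X_{\pi/2}$ is a copy of $M$. The endpoint $X_0$ is a copy of $M(I-bb')$, which satisfies the null hypothesis of $\phi$. The value of $f$ at each endpoint has variance at most $1/\eta$. Therefore $g_{k,x}'Mb$ has mean at least $\E_M\phi-\alpha$ and standard deviation at most $(2+\pi/2)/\sqrt\eta<4/\sqrt\eta$.

If $\beta(x)\notin D(M)$, this mean is at least $\varepsilon$ for some $k$. Chebyshev's inequality then gives $\Pr[g_{k,x}'Mb<\varepsilon/2]\le64/(\eta\varepsilon^2)=\delta$.
\end{proof}

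\subsubsection{Accuracy}

All copies below are mutually independent and independent of the training sets.

From a copy $X_*$ of precision one, let $J\ge0$ be the smallest integer with $A_{J+1}\ge\|X_*\|_F+\sqrt{nd/\delta}$. By Markov's inequality, (E1) fails with probability at most $\delta$.

For every $j\ge0$, let $X_j$ and $\tilde X_j$ be copies of precision
\[
t_j=4\big(\sqrt N+\sqrt d+\sqrt{2u_j}\big)^2/A_j^2 .
\]
By \eqref{eq:uj}, $t_j\le C(j+1)4^{-j}\Lambda$. The candidates of round $j$ are determined before $X_j$ is used. By \eqref{eq:DS} with $r=1$ and a union bound, (E2) fails in round $j$ with probability at most $n_je^{-u_j}\le\delta2^{-j-1}$.

For (E3), write $\tilde X_j=M+\xi/\sqrt{t_j}$ and condition on all other random inputs. During round $j$, the algorithm sees $\xi$ only through $G'\xi$, for the current $G$. Let $q_1,q_2,\ldots$ be the Gram--Schmidt basis of the columns of $G_j$, in their order of inclusion. Whether $q_l$ exists, and its value, are determined by $q_1'\xi,\ldots,q_{l-1}'\xi$. Given these rows, the projection of $\xi$ on the orthogonal complement of $q_1,\ldots,q_{l-1}$ is still standard normal on that complement. So $q_l'\xi$ is conditionally $N(0,I_d)$. After padding with independent rows, the $q_l'\xi$ form an $N\times d$ standard normal matrix. By \eqref{eq:DS}, we have $\|P_{G_j}(\tilde X_j-M)\|\le A_j/2$ outside an event of probability $e^{-u_j}\le\delta2^{-j-1}$. (If the algorithm stops in round $j$, read $G_j$ as its output.) By \eqref{eq:ridge}, this implies (E3) for every $G$ in the round.

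Summing over $j$, the run with $m+1$ training sets is accurate with probability at least $1-3\delta$. So Proposition~\ref{prop:select} applies, with $a=\varepsilon/200$. The extra training set occurs only in the proof and uses no data.

\subsubsection{Main proof}

Take one more copy $X_{**}$, of precision $16(\sqrt N+\sqrt d+\sqrt{2\log(1/\delta)})^2/a^2$. Let $\widehat M=P_GX_{**}$ be the fitted reduced form. Let $Q$ be any $n\times d$ matrix of rank $d$, chosen by a fixed rule, whose columns span a space containing those of $\widehat M$. The total precision used is at most
\[
1+m\eta+2\sum_{j\ge0}t_j+CN\le C\Lambda ,
\]
as required.

By \eqref{eq:DS}, $\|\widehat M-P_GM\|\le a/4$ with probability at least $1-\delta$. Let $\beta\in\Theta\setminus\A_G$ and $b=b(\beta)/\|b(\beta)\|$. Since $P_{\widehat M}=P_{\widehat M}P_G$, we get
\begin{equation}\label{eq:strong}
\|P_QMb\|\ge\|P_{\widehat M}P_GMb\|\ge\|\widehat Mb\|-\frac a4\ge\|P_GMb\|-\frac a2>\frac a2 .
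\end{equation}
This also proves \eqref{eq:conc}, because $Mb(\beta+h)=-\Pi h$ under correct specification and $\|b(\beta+h)\|\ge1$.

The noise $E=Y^+-\lambda M/\sqrt2$ is independent of $Q$. Adding independent centered noise turns it into $\sqrt\kappa$ times a standard normal matrix. By Jensen's inequality and \eqref{eq:DS}, $\E\|P_QE\|\le2\sqrt{\kappa d}$. So $\|P_QE\|\le2\sqrt{\kappa d}/\delta$ with probability at least $1-\delta$. As $b'\Omega_ib\le\kappa$, it follows that, simultaneously for all $\beta\in\Theta\setminus\A_G$,
\[
\sqrt{\kappa\AR(\beta)}\ \ge\ \|P_QY^+b\|\ \ge\ \frac{\lambda a}{2\sqrt2}-\frac{2\sqrt{\kappa d}}\delta .
\]
For $C$ large enough in $\lambda^2=C\kappa\Lambda$, the right side exceeds $\sqrt{\kappa d/\alpha}$, and $d/\alpha\ge\chi^2_{d,1-\alpha}$. Hence $\A\subset\A_G$. The total probability of the excluded events is at most $7\delta=\varepsilon$. \qed

\subsection{Proofs of Corollaries \ref{cor:sub} and \ref{cor:spec}}

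For Corollary~\ref{cor:sub}, let $\phi_{k,\beta}=\Pr[\ell_k'\beta\notin I_k\,|\,Y]$. If $\ell_k'\beta\notin J_k$, then $\E_M\phi_{k,\beta}\ge\alpha+\varepsilon$. So $D(M)$ lies in the convex set $\bigcap_k\{\beta:\ell_k'\beta\in J_k\}$, and Theorem~\ref{th:main}(i) applies. For Corollary~\ref{cor:spec}, take $K=R=1$ and $\phi_\beta=\phi$ for all $\beta\in\Theta$. Then $D(M)$ is empty, and Theorem~\ref{th:main}(ii) applies. \qed

\subsection{Proof of Theorem \ref{th:lower}}

Let $O$ be an $n\times p$ matrix with orthonormal columns. Let $M=(0,\mu O)$, where $\mu>0$ solves $\Phi(\mu/\sqrt2-z_{1-\alpha})=\alpha+\varepsilon$. Here $\Phi$ is the standard normal distribution function and $z_{1-\alpha}$ its quantile. The model holds with $\beta=0$. Put $\phi_0=0$. For $\beta\ne0$, let $\phi_\beta$ reject when
\[
-\frac{\beta'O'Yb(\beta)}{\|\beta\|\,\|b(\beta)\|}>z_{1-\alpha}.
\]
The statistic is standard normal under its null hypothesis. At $M$ it has variance one and mean $\mu\|\beta\|/\sqrt{1+\|\beta\|^2}$, which is at least $\mu/\sqrt2$ for $\|\beta\|\ge1$. Hence $D(M)\subset B_1$.

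Fix $r>0$ and a unit vector $v\in\R^p$. For $s>r$, let $b=b(sv)/\|b(sv)\|$. At the reduced form $\lambda M(I-bb')$ the model holds with coefficient $sv$, so $\mathcal C\subset B_r$ has probability at most $\alpha$. As in Dufour (1997), we let $s\to\infty$. By continuity in total variation, the same bound holds at $M_v=\lambda\mu\,(0,O(I-vv'))$.

We finish with the second moment bound for a rank-one perturbation, see Montanari, Reichman and Zeitouni (2015). Let $\bar P$ be the mixture of the laws $\Pr_{M_v}$ over uniform $v$, and let $\tilde v$ be an independent copy of $v$. The chi-square divergence of $\bar P$ from $\Pr_{\lambda M}$ is
\[
\E\exp\{\lambda^2\mu^2(v'\tilde v)^2\}-1\le(1-2\lambda^2\mu^2/p)^{-1/2}-1\qquad\text{if }2\lambda^2\mu^2<p,
\]
because $\E(v'\tilde v)^{2k}\le(2k-1)!!/p^k$. For $\lambda^2\le cp$ with $c$ small enough, this is at most $4\varepsilon^2$. The total variation distance is then at most $\varepsilon$. Thus $\Pr_{\lambda M}[\mathcal C\subset B_r]\le\alpha+\varepsilon$, and we let $r\to\infty$. \qed

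\subsection{Proof of Theorem \ref{th:iid}}

We apply Proposition~\ref{prop:select} with $\mathcal H=L^2(P_Z)$ and the map $x\mapsto\sqrt n\,M(\cdot)'x$, which we again denote by $M$. Thus $g'Mx=\sqrt n\,\E[g(Z)M(Z)'x]$ and $\|M\|\le\sqrt n$. Inner products in $\mathcal H$ are computable because $P_Z$ is known.

\subsubsection{Candidates}

\begin{lem}\label{lem:iid}
With training sets of $Cn$ observations, there are candidates that satisfy \eqref{eq:cand} with $D=D^*(M)$ and $c=\varepsilon\sqrt{\delta/8}$, and also $\sup_z|g_{k,x}(z)|\le\sqrt n$.
\end{lem}

\begin{proof}
We combine the hybrid argument used by Kothari and Livni (2018) with the stability that comes from averaging over subsamples, see Soloff, Barber and Willett (2024).

Fix $k$ and $x$, and write $\phi=\phi_{k,\beta(x)}$ and $b=x/\|x\|$. Let $L=\lceil128/(\delta\varepsilon^2)\rceil$ and $s=Ln$. Let $P_1=P^*_M$ and $P_0=P^*_{(I-bb')M}$. The law $P_0$ satisfies the null hypothesis of $\phi$, and $1/3\le dP_1/dP_0\le3$. One observation $(Y_i,Z_i)$ yields a draw from $P_1$: keep $Z_i$, choose $l$ uniformly, and give $e_l$ a random sign with mean $e_l'Y_i/2$. Replacing $Y_i$ by $(I-bb')Y_i$ yields a draw from $P_0$. From $2s$ observations we thus obtain independent $W_1,\ldots,W_s\sim P_1$ and $\tilde W_1,\ldots,\tilde W_s\sim P_0$.

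Let $\bar\phi(w_1,\ldots,w_s)$ be the average of $\phi^I=\phi(w_{i_1},\ldots,w_{i_n})$ over all ordered $n$-tuples $I$ of distinct indices. Under any product law,
\begin{equation}\label{eq:bag}
\Var\bar\phi\le\sum_{i=1}^s\E\Var_i\bar\phi\le\frac1{4L},
\end{equation}
where $\Var_i$ is the variance in the $i$th argument alone. To see this, use the Hoeffding decomposition, with components indexed by subsets $A$. The middle term equals $\sum_A|A|\,\E\bar\phi_A^2$. The component $\phi^I_A$ vanishes unless $A\subset I$, which has probability at most $L^{-|A|}$ for a random $I$. By Cauchy--Schwarz, $\E\bar\phi_A^2\le L^{-|A|}\,\E_I\E(\phi^I_A)^2$. Then \eqref{eq:bag} follows from $|A|L^{-|A|}\le1/L$ and $\Var\phi^I\le1/4$.

Let $f_i(w)=\bar\phi(W_1,\ldots,W_{i-1},w,\tilde W_{i+1},\ldots,\tilde W_s)$. By \eqref{eq:bag} and the symmetry of $\bar\phi$,
\[
\E\Var_{P_1}f_i\le\frac1{4Li},\qquad\E\Var_{P_0}f_i\le\frac1{4L(s-i+1)} .
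\]
The two variances are within a factor $3$ of each other, and one of $i$ and $s-i+1$ is at least $s/2$. So both expectations are at most $3/(2Ls)$. Telescoping gives
\[
\bar\phi(W)-\bar\phi(\tilde W)=\sum_i(P_1-P_0)f_i+\sum_i\{f_i(W_i)-P_1f_i\}-\sum_i\{f_i(\tilde W_i)-P_0f_i\}.
\]
Given $\tilde W$, the second sum is a martingale in increasing $i$. Given $W$, the third is a martingale in decreasing $i$. Each has variance at most $3/(2L)$. Using \eqref{eq:bag} for the left side, $\sum_i(P_1-P_0)f_i$ has mean at least $\E_{P_1}\phi-\alpha$ and standard deviation at most $(1+\sqrt6)/\sqrt L<4/\sqrt L$.

Next, the definition of $P_1$ and $P_0$ gives $(P_1-P_0)f_i=\int h_i(z)M(z)'b\,dP_Z(z)$, where
\[
h_i(z)=\frac1{4d}\sum_{l=1}^db_l\{f_i(e_l,z)-f_i(-e_l,z)\}.
\]
The uniform law on the $\pm e_l$ is at most twice the conditional law under $P_0$. Cauchy--Schwarz therefore gives $\|h_i\|^2\le\frac12\Var_{P_0}f_i$, so $\E\|h_i\|^2\le1/(Ls)$. Also $|h_i|\le1/L$, since one argument enters a fraction $1/L$ of the tuples. Thus $h=n^{-1/2}\sum_ih_i$ satisfies
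\[
\E\|h\|^2\le1,\qquad\sup|h|\le\sqrt n,\qquad h'Mb=\sum_i(P_1-P_0)f_i .
\]
Put $g_{k,x}=\sqrt{\delta/2}\,h$ if this has norm at most one, and $g_{k,x}=0$ otherwise. The second case has probability at most $\delta/2$. If $\E_{P_1}\phi\ge\alpha+\varepsilon$, Chebyshev's inequality gives $h'Mb\ge\varepsilon/2$ outside an event of probability $\delta/2$.
\end{proof}

\subsubsection{Main proof}

Let $J\ge0$ be the smallest integer with $A_{J+1}\ge\sqrt n$, so that (E1) holds. Put $v_j=u_j+d\log5+\log2$. In round $j$, use $\lceil t_jn\rceil$ fresh observations, with $t_j=CNv_j2^{-j}$. Let $g'X_j=g'\tilde X_j$ be $\sqrt n$ times their average of $g(Z_i)Y_i'$.

For a unit vector $w$ and a candidate $g$, the variable $\sqrt n\,g(Z_i)Y_i'w$ is bounded by $n$ and has second moment at most $n$. Apply Bernstein's inequality on a $1/2$-net of the unit sphere with at most $5^d$ points. Outside an event of probability $e^{-u_j}$,
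\[
\|g'(X_j-M)\|\le C_0\big(\sqrt{v_j/t_j}+v_j/t_j\big)\le\frac{A_j}{2\sqrt N},
\]
where $C_0$ is an absolute constant and $C$ is large enough. We take a union bound over the candidates of the round and the columns retained earlier. There are at most $n_j+N$ of them, and all are independent of the fresh observations. With \eqref{eq:ridge}, this gives (E2) and (E3) in all rounds, outside an event of probability $\delta$. So Proposition~\ref{prop:select} applies. The training sets and the rounds together use at most $C\Lambda^2n$ observations.

The instruments are the columns of $G$. The held-out part has $tn$ observations, with $t=\lceil CN^3\rceil$. If the model holds at $\beta$, then given $G$ and the $Z_i$, the entries of $Yb(\beta)$ are independent and centered, with variances at most $\|b(\beta)\|^2$. So $\E\|P_QYb(\beta)\|^2\le N\|b(\beta)\|^2$, and Markov's inequality gives the coverage.

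Also by Markov's inequality, with probability at least $1-2\delta$, every column $g$ of $G$ satisfies
\[
\sum_ig(Z_i)^2\le\frac{tnN}\delta,\qquad\Big\|\sum_ig(Z_i)Y_i'-t\sqrt n\,g'M\Big\|^2\le\frac{tnN}\delta
\]
on the held-out part. Let $\beta\in\Theta\setminus\A_G$ and $b=b(\beta)/\|b(\beta)\|$. By \eqref{eq:ridge}, some column has $|g'Mb|>a/\sqrt N$. For that column,
\[
\|P_QYb\|\ge\frac{|\sum_ig(Z_i)Y_i'b|}{\{\sum_ig(Z_i)^2\}^{1/2}}\ge\frac{a\sqrt{t\delta}}N-1>\sqrt{N/\alpha}
\]
when $C$ is large enough. Hence $\A\subset\A_G$. The total probability of the excluded events is at most $7\delta=\varepsilon$, and the total number of observations is at most $C\Lambda^3n$. \qed

\end{document}
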